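# Hint Games: Verifier-Free Self-Play Either Computes Channel Capacity or Plays Every Game

Claude

*Autonomous unpublished manuscript*

## Abstract

G-Zero trains a Proposer to write hints that shift a Generator's predictions, and trains the Generator by DPO to absorb them. We ask where this loop goes, and answer the question at the population level for every $f$-divergence reward with $f''>0$. If a hint is scored by its log-likelihood ratio on the *assisted* response, the loop is a Blahut–Arimoto iteration with momentum. The Generator then converges on every instance, from every start, at an instance-independent learning rate. Every other divergence is universal, including G-Zero's **Hint-δ**, which scores the *unassisted* response. The loop can then simulate any matrix game from every start, it can cycle from almost every start at all small learning rates, and its equilibria are PPAD-hard to find. For Hint-δ these failures occur with arbitrarily weak hints. With six strong hints, the Generator can forever move almost all of its probability among three disjoint sets of answers.

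## 1 Introduction

A language model can supply its own supervision by comparing what it says with and without privileged context. G-Zero (Huang et al., 2026) builds a self-play loop on this idea. A Proposer is paid by Hint-δ, the amount by which its hint lowers the log-probability of the Generator's unassisted answer. The Generator then learns to prefer hinted answers to unassisted ones. No judge takes part.

However, it is not evident that the two players have any objective in common. The guarantee of Huang et al. takes the coverage and label quality of the Proposer's data as assumptions, so it does not describe what maximizing Hint-δ does. This leaves a basic question: *which intrinsic hint rewards make the co-evolution settle, and what can it do under the others?*

The answer turns on which of the two sampled responses is scored. Our contributions are the following.

- **A Complete Dichotomy.** Among $f$-divergences with $f''>0$, only multiples of $\mathrm{KL}(\text{hinted}\,\|\,\text{unassisted})$ give convergence on all instances. Every other one can simulate all matrix games.
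- **Robust Failure of Hint-δ.** The simulation attracts every start, and cycling survives every reduction of the learning rate. Equilibrium computation is PPAD-complete, so changing the optimizer gives no efficient general remedy unless PPAD has polynomial-time algorithms.
- **A Repair with a Last-Iterate Guarantee.** Scoring the assisted response makes the Generator converge to the capacity-achieving output of the hint-to-response channel. Its total KL error over all rounds is at most logarithmic in the number of hints.

## 2 Preliminaries: The Two Updates

**Instances.** Fix one question. An *instance* consists of a finite hint set $\mathcal H$, a finite response set $\mathcal Y$, and strictly positive hinted policies $p_h$ on $\mathcal Y$. The state is the Proposer's distribution $\kappa$ on $\mathcal H$ together with the unassisted policy $\pi$ on $\mathcal Y$. A *start* is a strictly positive state. Write $p_\kappa=\sum_h\kappa(h)p_h$.

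The $p_h$ are held fixed. This is exact for a frozen teacher. It is also exact for a tabular Generator, because hinted prompts never enter the DPO loss. Responses have a common length $L$, which we absorb into the step sizes.

**The Proposer update.** Let $f\in C^2(0,\infty)$ satisfy $f''>0$. Hint $h$ has expected reward
$$U_h(\pi)=\sum_y\pi(y)\,f\big(p_h(y)/\pi(y)\big).$$
Hint-δ corresponds to $f(r)=-\log r$, so $U_h=\mathrm{KL}(\pi\|p_h)$. Scoring $\log(p_h/\pi)$ on the assisted response corresponds to $f(r)=r\log r$, so $U_h=\mathrm{KL}(p_h\|\pi)$. We model the GRPO phase by a mirror-ascent step:
$$\kappa_{t+1}(h)\propto\kappa_t(h)\exp\big(\eta\,U_h(\pi_t)\big).\tag{1}$$
G-Zero's duplication penalty is shared by all hints for one question and cancels in (1). Its length penalty vanishes for short hints.

**The Generator update.** Chosen responses have law $p_{\kappa_{t+1}}$. Rejected responses are independent with law $\pi_t$, which is also the reference policy. The population DPO loss on each unordered pair $\{y,y'\}$ is minimized at the logit
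$$\log\frac{p_{\kappa_{t+1}}(y)\,\pi_t(y')}{p_{\kappa_{t+1}}(y')\,\pi_t(y)}.$$
One policy attains all these logits at once, as observed by Chen et al. (2024):
$$\pi_{t+1}(y)\propto\pi_t(y)^{1-\gamma}\,p_{\kappa_{t+1}}(y)^{\gamma}.\tag{2}$$
Here $\gamma=1/\beta$ for standard DPO and $\gamma=L/\beta$ for its length-normalized form. We take $\gamma\in(0,1]$, so the Generator never overshoots its target.

**Hint strength.** Let $\operatorname{osc}v=\max v-\min v$, and let $d(p,q)=\operatorname{osc}\log(p/q)$ be Hilbert's projective metric. Its balls are convex, and
$$\|\log(p/q)\|_\infty\le d(p,q),\qquad \|p-q\|_1\le \tfrac12d(p,q),\qquad d(p_\kappa,p_{\kappa'})\le d(\kappa,\kappa').$$
The *strength* of an instance is $S=\max_{h,h'}d(p_h,p_{h'})$. Put $D(\pi)=\max_hd(\pi,p_h)$. Then $D(p_\kappa)\le S$, and (2) gives
$$D(\pi_{t+1})\le(1-\gamma)D(\pi_t)+\gamma S.\tag{3}$$
So if $S>0$, every run has $D(\pi_t)\le2S$ for all large $t$.

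## 3 The Hint Game

### 3.1 Equilibria and Capacity

Call $\kappa$ an *$\epsilon$-equilibrium* if
$$\max_hU_h(p_\kappa)-\sum_h\kappa(h)U_h(p_\kappa)\le\epsilon.$$
This says that, once the Generator has absorbed the current hints, the Proposer has little to gain by changing them.

Let $I(\kappa)=\sum_h\kappa(h)\mathrm{KL}(p_h\|p_\kappa)$ be the mutual information between hint and response. Fix a maximizer $\kappa^\star$ and put $\pi^\star=p_{\kappa^\star}$. Classically, $\pi^\star$ is the unique minimizer of $\max_h\mathrm{KL}(p_h\|\pi)$.

### 3.2 Simulating a Game

A *game* is a matrix $A\in[-1,1]^{n\times n}$ with zero diagonal. Its replicator equation is $\dot x_i=x_i\big((Ax)_i-x^\top Ax\big)$. Any square payoff matrix takes this form after subtracting column constants and scaling, which only rescales time.

Suppose $\mathcal H=[n]\times[k]$, and let $x_t(i)=\sum_s\kappa_t(i,s)$. A start is *balanced* if $\kappa_0(i,s)=x_0(i)/k$ and $\pi_0=p_{\kappa_0}$. The instance *$\varepsilon$-simulates* $A$ if there are $\omega,\eta_0>0$ such that, for every $\eta\le\eta_0$ and $\tau=\eta\omega$,
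$$x_{t+1}(i)\propto x_t(i)\exp\big(\tau[(Ax_t)_i+e_t(i)]\big),\qquad\|e_t\|_\infty\le\varepsilon.\tag{4}$$
We require (4) for all large $t$ from **every** start, and for all $t\ge0$ from every balanced start. In the latter case, Grönwall's inequality puts $x_t$ within $(\varepsilon+\tau)e^{\tau t}$ of the replicator solution at time $\tau t$.

### 3.3 Theoretical Analysis

**Theorem 1 (Dichotomy).** *Fix $f$ and $\gamma$ as in Section 2.*

*(i) Suppose $rf''(r)$ equals a constant $c$, so that $f(r)=cr\log r$ up to an affine function. If*
$$0<c\eta\le\frac{1-\sqrt{1-\gamma}}{1+\sqrt{1-\gamma}},$$
*then $\pi_t\to\pi^\star$ on every instance and from every start. If $\kappa_0$ is uniform and $\pi_0=p_{\kappa_0}$, then*
$$\sum_{t\ge0}\mathrm{KL}(\pi^\star\|\pi_t)\le\frac{\log|\mathcal H|}{c\eta}.$$

*(ii) Otherwise there is an integer $k\ge2$ with the following two properties.*

- *For every $\varepsilon>0$, every $n\times n$ game is $\varepsilon$-simulated by an instance with $kn$ hints and $2kn$ responses.*
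- *On some instance with $3k$ hints, for every sufficiently small $\eta$, the sequence $\pi_t$ fails to converge from Lebesgue-almost every start.*

*If $rf''(r)$ is nonconstant on every neighborhood of $1$, then $k$ and these instances can be chosen so that the strength is below any prescribed positive number. For Hint-δ, $k=2$ always suffices.*

Case (ii) includes Hint-δ and the $\chi^2$, Hellinger, Jensen–Shannon and symmetrized KL divergences. Weak hints can move the Generator only slightly. With strong hints, the Generator itself plays the game.

**Theorem 2 (Full amplitude).** *Use Hint-δ. For every $n\times n$ game and $\varepsilon\in(0,1)$, some instance with $2n$ hints and $4n$ responses $\varepsilon$-simulates the game and has disjoint response sets $E_1,\dots,E_n$ such that*
$$|\pi_t(E_i)-x_t(i)|\le\varepsilon$$
*in the rounds for which (4) is required. Moreover, there is an instance with six hints on which, for every sufficiently small $\eta$ and almost every start,*
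$$\limsup_{t\to\infty}\pi_t(E_i)\ge1-\varepsilon\qquad\text{for each }i=1,2,3.$$

**Theorem 3 (Complexity).** *In case (i), the exact equilibria are the maximizers of the concave function $I$. For each $f$ in case (ii), there is a constant $C$ such that finding an $|\mathcal H|^{-C}$-equilibrium of a rational instance is PPAD-hard. For Hint-δ this problem is PPAD-complete.*

Appendices A–C contain the proofs.

## 4 Analysis

**Why One Divergence Is Special.** Put $g(r)=f(r)-rf'(r)$, so that
$$\partial U_h/\partial\pi(y)=g\big(p_h(y)/\pi(y)\big),\qquad g'(r)=-rf''(r).\tag{5}$$
A hint pushes the Generator's target along its likelihood ratio, while its reward responds along $g$ of that ratio. If $g$ is affine, these two directions are tied together.

Otherwise, take several variants of a hint whose likelihood ratios average to $1$ on some block of responses. Together they teach nothing about that block. Their reward still depends on its probability, through a Jensen gap of $g$. We can therefore choose separately what each family of hints teaches and what it is paid for, which lets us write in any payoff matrix. The loop itself removes imbalances among the variants, and this makes the simulation globally attracting.

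**The Role of the Filter.** G-Zero discards pairs whose δ exceeds the median of the whole pool of questions. By (3), a question with $D(\pi_0)\le2S$ has $|\delta|\le2S/L$ on every pair in every round. As long as the pool's cutoff is at least $2S/L$, the δ-filter removes none of that question's pairs. Any fixed positive lower bound on the cutoff therefore leaves sufficiently weak instances of Theorem 1(ii) unchanged.

## 5 Related Work

### 5.1 Self-Play and Learned Hints

Huang et al. (2026) prove a best-iterate bound for cumulative DPO under coverage and noise assumptions. Our results concern the closed loop and do not contradict that bound. Update (2) with a fixed target appears in SPIN (Chen et al., 2024), and Li et al. (2026) prove that it contracts in KL. Appendix A reuses their one-step inequality, but here the target is chosen by a second learner. HiLL (Xia et al., 2026) and COGENT (Shi et al., 2026) co-train hint generators using outcome rewards, the latter with a frozen teacher. We know of no earlier classification of intrinsic hint rewards by their dynamics.

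### 5.2 Information Measures and Game Dynamics

For $\gamma=c\eta=1$, Theorem 1(i) is the classical algorithm of Blahut (1972) and Arimoto (1972). The new part is the lagging Generator, which costs only a smaller universal step size. Our rewriting of momentum as a convex combination follows an idea from multistep methods (Hundsdorfer et al., 2003).

KL is known to be the only $f$-divergence that is also a Bregman divergence; see Jiao et al. (2014) and their references. That static characterization does not say what learning does under the other divergences. The mean Hint-δ at $\pi=p_\kappa$ is the lautum information of Palomar and Verdú (2008). A Generator that *minimized* Hint-δ would play a geometric mixture, giving the zero-sum game behind umlaut information (Girardi et al., 2025). DPO targets the arithmetic mixture instead.

Pomatto et al. (2023) show that pairwise KL divergences can be prescribed as arbitrary positive numbers. Used directly, this yields only games in which every action is a worst reply to itself. Following Smale (1976), Andrade et al. (2021) show that replicator dynamics can approximate arbitrary smooth flows. Theorem 1(ii) carries their trajectories into hint self-play, where payoffs are divergences and cannot be chosen freely. The outward spiral of rock–paper–scissors used in Lemma 8 is classical (Hofbauer and Sigmund, 1998).

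## 6 Conclusion

In the population model, the hint reward decides between two regimes. Scoring the assisted response makes the loop solve a concave problem, and the Generator always converges. Under any other smooth, strictly curved $f$-divergence, the loop is as expressive as learning in general games, and its equilibria are as hard to find. G-Zero lies in the second regime, and changing the scored sample and its sign moves its reward into the first.

## References

- G. Andrade, R. Frongillo, G. Piliouras. Learning in matrix games can be arbitrarily complex. arXiv:2103.03405, 2021.
- S. Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Trans. Inf. Theory*, 1972.
- R. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inf. Theory*, 1972.
- X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 2009.
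- Z. Chen, Y. Deng, H. Yuan, K. Ji, Q. Gu. Self-play fine-tuning converts weak language models to strong language models. *ICML*, 2024.
- F. Girardi et al. Umlaut information. arXiv:2503.18910, 2025.
- J. Hofbauer, K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge, 1998.
- C. Huang et al. G-Zero: Self-play for open-ended generation from zero data. arXiv:2605.09959, 2026.
- W. Hundsdorfer, S. Ruuth, R. Spiteri. Monotonicity-preserving linear multistep methods. *SIAM J. Numer. Anal.*, 2003.
- J. Jiao et al. Information measures: the curious case of the binary alphabet. arXiv:1404.6810, 2014.
- J. Lee et al. First-order methods almost always avoid saddle points. arXiv:1710.07406, 2017.
- S. Li, X. Zhang, C. Bansal, W. Zhang. Your self-play algorithm is secretly an adversarial imitator. arXiv:2602.01357, 2026.
- D. Palomar, S. Verdú. Lautum information. *IEEE Trans. Inf. Theory*, 2008.
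- L. Pomatto, P. Strack, O. Tamuz. The cost of information: the case of constant marginal costs. *Amer. Econ. Rev.*, 2023.
- S. Shi et al. COGENT: Co-evolving a privileged information generator with student feedback for on-policy self-distillation. arXiv:2612.30374, 2026.
- S. Smale. On the differential equations of species in competition. *J. Math. Biol.*, 1976.
- Y. Xia et al. Learning to hint for reinforcement learning. arXiv:2604.00698, 2026.

## Appendix A. Proof of Theorem 1(i)

Throughout the appendices, $v\equiv v'$ means that $v-v'$ is a multiple of the all-ones vector. Adding an affine function to $f$ shifts all rewards equally. So we may take $f(r)=r\log r$ and absorb $c$ into $\eta$.

For logits $\ell$ with $\kappa=\operatorname{softmax}\ell$, define
$$G(\ell)_h=\mathrm{KL}(p_h\|p_\kappa),\qquad\Phi(\ell)=\mathrm{KL}(\kappa^\star\|\kappa),\qquad E(\ell)=\mathrm{KL}(\pi^\star\|p_\kappa).$$
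The function $\Phi$ is nonnegative, convex and invariant under $\equiv$.

**The classical one-step bound.** Every distribution $\nu$ on $\mathcal H$ satisfies $\langle\nu,G(\ell)\rangle=I(\nu)+\mathrm{KL}(p_\nu\|p_\kappa)$. Let $Z=\sum_h\kappa(h)e^{G(\ell)_h}$ and $\nu=\operatorname{softmax}(\ell+G(\ell))$. By data processing,
$$\log Z=\langle\nu,G(\ell)\rangle-\mathrm{KL}(\nu\|\kappa)\le I(\nu)\le I(\kappa^\star).$$
Hence $\Phi(\ell+G(\ell))-\Phi(\ell)=\log Z-\langle\kappa^\star,G(\ell)\rangle\le-E(\ell)$. By convexity,
$$\Phi(\ell+\alpha G(\ell))\le\Phi(\ell)-\alpha E(\ell)\qquad(0\le\alpha\le1).\tag{6}$$

**Removing the lag.** Put $\ell_t=\log\kappa_t$, $E_t=E(\ell_t)$ and $\mu=\sqrt{1-\gamma}$. The reward is affine in $\log\pi$, so (2) gives $U(\pi_t)\equiv\mu^2U(\pi_{t-1})+\gamma G(\ell_t)$. Thus, for $t\ge1$,
$$\ell_{t+1}-\ell_t\equiv\mu^2(\ell_t-\ell_{t-1})+\eta\gamma\,G(\ell_t).$$
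Set $\psi_t=(\ell_t-\mu\ell_{t-1})/(1-\mu)$ and $\alpha=\eta(1+\mu)/(1-\mu)\le1$. The recursion becomes
$$\psi_{t+1}\equiv\mu\psi_t+(1-\mu)\big(\ell_t+\alpha G(\ell_t)\big),\qquad\ell_{t+1}=\mu\ell_t+(1-\mu)\psi_{t+1}.$$
Let $\Psi_t=\Phi(\ell_t)+\mu\Phi(\psi_t)$. Convexity and (6) yield
$$\Psi_{t+1}\le\mu\Phi(\ell_t)+\Phi(\psi_{t+1})\le\Psi_t-\eta(1+\mu)E_t.$$
Therefore $\sum_{t\ge1}E_t\le\Psi_1/(\eta(1+\mu))$.

**The Generator.** The normalizer in (2) is at most $1$ by Hölder's inequality. So $\mathrm{KL}(\pi^\star\|\pi_t)\le(1-\gamma)\mathrm{KL}(\pi^\star\|\pi_{t-1})+\gamma E_t$. Summing gives
$$\sum_{t\ge0}\mathrm{KL}(\pi^\star\|\pi_t)\le\frac{\mathrm{KL}(\pi^\star\|\pi_0)}{\gamma}+\frac{\Psi_1}{\eta(1+\mu)}<\infty,\tag{7}$$
which proves convergence.

If $\pi_0=p_{\kappa_0}$, then $\ell_1\equiv\ell_0+\eta G(\ell_0)$ and $\psi_1\equiv\ell_0+\frac{\eta}{1-\mu}G(\ell_0)$. Both coefficients are at most $1$, so (6) gives $\Psi_1\le(1+\mu)\Phi(\ell_0)-\eta E_0/(1-\mu)$. The right side of (7) is then at most $\Phi(\ell_0)/\eta$. For uniform $\kappa_0$ we have $\Phi(\ell_0)\le\log|\mathcal H|$. ∎

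## Appendix B. Proof of Theorems 1(ii) and 2

Normalize $f(1)=f'(1)=0$, so that $g(1)=0$. The argument has five steps. Lemmas 4 and 5 reduce the loop on a structured instance to a recursion for $x_t$. Lemma 6 finds a Jensen gap, and Lemma 7 uses it to prescribe that recursion. Lemma 8 proves cycling from almost every start.

**Block instances.** Fix $k\ge2$ and $\theta\in(0,1)$, and put $u=1+(k-1)\theta$ and $v=1-\theta$. Fix strictly positive distributions $m_1,\dots,m_n$ on $[2n]$. The hints are $(i,s)\in[n]\times[k]$ and the responses are $(j,s')\in[2n]\times[k]$. We call $j$ the *block* and $s,s'$ the *variants*. Define
$$p_{i,s}(j,s')=\frac{m_i(j)}{k}\cdot\begin{cases}u&j=i,\ s'=s,\\ v&j=i,\ s'\ne s,\\ 1&j\ne i.\end{cases}$$
For a distribution $x$ on $[n]$, write $Mx=\sum_ix(i)m_i$ and $\bar x(i,s)=x(i)/k$. Then $p_{\bar x}(j,s)=(Mx)(j)/k$. The *reduced reward* is $V_i(x)=U_{i,s}(p_{\bar x})$, which does not depend on $s$.

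If $\kappa$ has marginal $x$, then $p_\kappa=p_{\bar x}$ on the blocks $j>n$. For $i\le n$,
$$p_\kappa(i,s)=\frac{(Mx)(i)-\theta m_i(i)x(i)}{k}+\theta m_i(i)\,\kappa(i,s).\tag{8}$$
The first term is positive and independent of $s$.

Let $\Gamma_-,\Gamma_+>0$ be the extremes of $rf''(r)$ on $[e^{-2S},e^{2S}]$. Whenever $D(\pi)\le2S$,
$$U_{i,s}(\pi)-U_{i,s'}(\pi)=-\theta m_i(i)\,\Gamma\,\log\frac{\pi(i,s)}{\pi(i,s')}\quad\text{for some }\Gamma\in[\Gamma_-,\Gamma_+].\tag{9}$$
To see this, put $P=m_i(i)/k$ and $\varphi(z)=zf(Pu/z)-zf(Pv/z)$. The left side of (9) is $\varphi(\pi(i,s))-\varphi(\pi(i,s'))$. By (5),
$$z\varphi'(z)=z\,[g(Pu/z)-g(Pv/z)]=-\theta m_i(i)\,rf''(r)$$
for some $r\in[Pv/z,Pu/z]$. This interval lies in $[e^{-2S},e^{2S}]$ when $z$ is between $\pi(i,s)$ and $\pi(i,s')$. The mean value theorem in $\log z$ gives (9).

Below, constants and thresholds for $\eta$ may depend on $f$, $\gamma$ and the instance. They never depend on the start.

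**Lemma 4 (Variants equalize).** *For small $\eta$, $d(p_{\kappa_t},p_{\bar x_t})\to0$ from every start. From a balanced start this distance is always zero.*

*Proof.* The second claim holds by symmetry. For the first, fix $i,s,s'$ and put
$$a_t=\log\frac{\kappa_t(i,s)}{\kappa_t(i,s')},\qquad b_t=\log\frac{\pi_t(i,s)}{\pi_t(i,s')}.$$
By (8), $\log\big(p_{\kappa_{t+1}}(i,s)/p_{\kappa_{t+1}}(i,s')\big)=\lambda_ta_{t+1}$ for some $\lambda_t\in[0,1]$. By (3) and (9), for large $t$,
$$a_{t+1}=a_t-c_tb_t,\qquad b_{t+1}=(1-\gamma)b_t+\gamma\lambda_ta_{t+1}.$$
Here $c_t\ge c_-:=\eta\theta m_i(i)\Gamma_->0$, and $c_t\le\gamma/4$ if $\eta$ is small.

Put $\tilde a_t=a_t-b_t/2$ and $\chi_t=1-\gamma\lambda_t/2$. Then
$$\begin{aligned}a_{t+1}&=(1-2c_t)\,a_t+2c_t\,\tilde a_t,\\ \tilde a_{t+1}&=\big[\chi_t(1-2c_t)-(1-\gamma)\big]a_t+\big[2c_t\chi_t+1-\gamma\big]\tilde a_t.\end{aligned}$$
All four coefficients are nonnegative, since $\chi_t(1-2c_t)\ge(1-\gamma/2)^2\ge1-\gamma$. The row sums are $1$ and $\chi_t$. Both coefficients of $\tilde a_t$ are at least $c_-$.

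It follows that $N_t=\max(|a_t|,|\tilde a_t|)$ is nonincreasing and that $|\tilde a_{t+1}|\le\chi_tN_t$. One further step gives
$$N_{t+2}\le N_t-\tfrac12c_-\gamma\lambda_tN_t.$$
Hence $\sum_t\lambda_tN_t<\infty$, and so $\lambda_ta_{t+1}\to0$. Thus $p_{\kappa_t}$ becomes uniform within each block. Its block totals equal those of $p_{\bar x_t}$, which proves the claim. ∎

**Lemma 5 (Tracking).** *Let $\zeta_t=d(\pi_t,p_{\bar x_t})$. There is a constant $C$ such that, for small $\eta$, every start and all large $t$,*
$$\log x_{t+1}\equiv\log x_t+\eta\,[V(x_t)+\xi_t],\qquad\|\xi_t\|_\infty\le C\zeta_t.$$
*Moreover,*
$$\limsup_t\zeta_t\le\frac{2\eta}{\gamma}\limsup_t\operatorname{osc}V(x_t).$$
*From a balanced start, the recursion holds for all $t$, with $\zeta_t\le(2\eta/\gamma)\max_x\operatorname{osc}V(x)$.*

*Proof.* By (5), each $U_h$ is Lipschitz on the convex set $\{D\le2S\}$. So $|U_{i,s}(\pi_t)-V_i(x_t)|\le C\zeta_t$ once $\pi_t$ lies in that set. Summing (1) over $s$ gives the recursion.

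The recursion implies $d(p_{\bar x_{t+1}},p_{\bar x_t})\le\eta\,(\operatorname{osc}V(x_t)+2C\zeta_t)$. For $\eta\le\gamma/(4C)$, (2) and the triangle inequality now give
$$\zeta_{t+1}\le(1-\gamma/2)\,\zeta_t+\eta\operatorname{osc}V(x_t)+d(p_{\kappa_{t+1}},p_{\bar x_{t+1}}).$$
Both bounds follow from Lemma 4, using $\zeta_0=0$ for a balanced start. ∎

**Lemma 6 (A Jensen gap).** *Let $\Delta=[g(u)+(k-1)g(v)]/k$ and $b\in(0,\infty]$. If $rf''(r)$ is nonconstant on $(1-b,1+b)\cap(0,\infty)$, then $\Delta\ne0$ for some $k$ and some rational $\theta$ with $(k-1)\theta<b$.*

*Proof.* Otherwise, by continuity, $\Delta=0$ whenever $(k-1)\theta<b$. For $0<z<b$, take $\theta=z/(k-1)$ and let $k\to\infty$:
$$g(1+z)=-(k-1)\,g\big(1-z/(k-1)\big)\longrightarrow zg'(1).$$
Taking $k=2$ then gives $g(1-z)=-zg'(1)$ for $0<z<\min(1,b)$. So $g$ is affine on the stated interval. By (5), this contradicts the hypothesis. ∎

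For Hint-δ we have $g=-\log$. Then $k=2$ gives $\Delta=-\frac12\log(1-\theta^2)>0$ for every $\theta$.

**Lemma 7 (Realizing a game).** *In case (ii), for every game $A$ and $\varepsilon'>0$, some block instance and some $\omega>0$ satisfy*
$$V(x)\equiv\omega\,(Ax+R(x)),\qquad\|R(x)\|_\infty\le\varepsilon',\qquad\|R(x)-R(x')\|_\infty\le\varepsilon'\|x-x'\|_1.\tag{10}$$

*Proof.* We give two constructions.

*Weak construction, for any $f$ in case (ii).* Take $k,\theta$ from Lemma 6. Let $\rho$ have the sign of $\Delta$, with $0<|\rho|\le1/2$. For $j\le n$, set
$$m_i(j)=\frac{1+\rho A_{ji}}{2n},\qquad m_i(n+j)=\frac{1-\rho A_{ji}}{2n}.$$
Let $F(a,b)=bf(a/b)$ and $F_1(b)=[F(u,b)+(k-1)F(v,b)]/k$. Since $A_{ii}=0$,
$$2nV_i(x)=F_1\big(1+\rho(Ax)_i\big)+\sum_{j\le n,\,j\ne i}F\big(1+\rho A_{ji},1+\rho(Ax)_j\big)+\sum_{j\le n}F\big(1-\rho A_{ji},1-\rho(Ax)_j\big).$$
Both $F$ and its gradient vanish at $(1,1)$, while $F_1'(1)=\Delta$. By Taylor's theorem,
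$$2nV_i(x)=F_1(1)+\rho\Delta\,(Ax)_i+O(n\rho^2),$$
and the remainder is $O(n\rho^2)$-Lipschitz in $\|\cdot\|_1$. The implied constants depend only on $f,k,\theta$. So (10) holds with $\omega=\rho\Delta/(2n)$ and $\varepsilon'=O(n|\rho|)$. The strength is at most $2\log(u/v)+O(|\rho|)$.

*Strong construction, for Hint-δ.* Take $k=2$ and any $w\in(0,1/(4n))$. For $j\le n$, set
$$m_i(j)=w(2+A_{ji}),\qquad m_i(n+j)=w(2-A_{ji})+(1-4nw)\mathbf 1\{i=j\}.$$
Direct computation gives $V_i(x)=\mathrm{KL}(Mx\|m_i)+\Delta\,(Mx)(i)$. The entropy of $Mx$ is common to all $i$, and $(Mx)(i)=w(2+(Ax)_i)$. So the identity in (10) holds with
$$\omega=\Delta w,\qquad R_i(x)=-\frac1\omega\sum_{j\le 2n}(Mx)(j)\log m_i(j).$$
The map $R$ is linear, with coefficients at most $\log(1/w)/(\Delta w)$ in absolute value. This bound tends to $0$ as $\theta\to1$. ∎

**Lemma 8 (Cycling).** *Let $n=3$ and $(Ax)_i=\frac12x(i-1)-x(i+1)$, with indices modulo $3$. Use either construction with $\varepsilon'\le1/32$. For small $\eta$ and almost every start, all three vertices of the simplex are limit points of $x_t$.*

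*Proof.* Let $x^\circ$ be uniform, let $z=x-x^\circ$, and let $\|\cdot\|$ be the Euclidean norm. The instance is invariant under cyclic shifts, so $V(x^\circ)\equiv0$. We also have $z^\top Az=\|z\|^2/4$. Therefore (10) gives
$$\langle z,V(x)\rangle\ge\frac\omega8\|z\|^2,\qquad\operatorname{osc}V(x)=O(\|z\|).\tag{11}$$
Put $z_\infty=\limsup_t\|z_t\|$, which is less than $1$.

*Step 1: the starts with $z_\infty=0$ form a null set.* By Lemmas 4 and 5 and (8), such a run converges to the fixed point $(\bar x^\circ,p_{\bar x^\circ})$. We use Theorem 2 of Lee et al. (2017): for a $C^1$ self-map of $\mathbb R^N$ with everywhere invertible Jacobian, the set of points whose orbit converges to a fixed point with an eigenvalue of modulus greater than $1$ is null.

Work in centered log coordinates. If $\gamma<1$, steps (1) and (2) have block-triangular Jacobians with determinants $1$ and $(1-\gamma)^{|\mathcal Y|-1}$. If $\gamma=1$, rounds $t\ge1$ follow the map $\ell\mapsto\ell+\eta U(p_{\operatorname{softmax}\ell})$, whose Jacobian is uniformly $I+O(\eta)$. In that case $\ell_1$ is a translate of $\ell_0$ for each $\pi_0$, so null sets pull back to null sets. It remains to find an unstable eigenvalue.

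The states that are uniform over variants form an invariant subspace. On it the loop has the form
$$\ell'=\ell+\eta Q(y),\qquad y'=(1-\gamma)y+\gamma T(\ell'),$$
where $\ell$ and $y$ are the centered logits of $x$ and $\pi$, and $Q(T(\ell))\equiv V(\operatorname{softmax}\ell)$. By (11), the Jacobian of $Q\circ T$ at $\ell=0$ has positive definite symmetric part. So it has a complex eigenvector $q$ whose eigenvalue $\sigma$ has $\operatorname{Re}\sigma>0$. Consider the equation
$$(\Lambda-1)(\Lambda-1+\gamma)=\eta\gamma\sigma\Lambda.$$
It has a root $\Lambda=1+\eta\sigma+O(\eta^2)$, and $|\Lambda|>1$ for small $\eta$. The vector $\big(q,\frac{\gamma\Lambda}{\Lambda-1+\gamma}T'(0)q\big)$ is an eigenvector of the linearized loop with eigenvalue $\Lambda$. For $\gamma=1$, the root is $1+\eta\sigma$, which is an eigenvalue of the map on $\ell$ alone.

*Step 2: if $z_\infty>0$, then $\min_ix_t(i)\to0$.* Let $W(x)=\mathrm{KL}(x^\circ\|x)$. It is convex in the logits, with gradient $z$. By Lemma 5 and (11), $\|\xi_t\|\le C_1\eta z_\infty$ for large $t$, where $C_1$ is independent of $\eta$. Hence
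$$W(x_{t+1})-W(x_t)\ge\eta\|z_t\|\Big(\frac\omega8\|z_t\|-C_1\eta z_\infty\Big).\tag{12}$$
Pinsker's inequality gives $W\ge\|z\|^2/2$, so $W(x_t)\ge z_\infty^2/8$ at arbitrarily late times.

Conversely, $W\le\sum_iz(i)^2/x(i)\le6\|z\|^2$ when $\|z\|\le1/6$. So $W\ge z_\infty^2/8$ forces $\|z\|\ge z_\infty/7$. For $\eta\le\omega/(112C_1)$, the right side of (12) is then at least a fixed positive number. By induction, $W(x_t)\to\infty$.

*Step 3: every vertex is visited.* For small $\eta$, Lemma 5 gives (4) with $\varepsilon=1/16$ for large $t$. In one round, $\log\big(x(j+2)/x(j+1)\big)$ therefore changes by
$$\tau\Big[\tfrac12x(j+1)+x(j+2)-\tfrac32x(j)\Big],$$
up to an error of at most $\tau/8$. This yields two rules.

- **(a)** If $x(j)\le1/8$, the change is at least $\tau/8$.
- **(b)** If $x(j)\ge3/4$, the change is negative.

Let $j_t$ index a smallest coordinate of $x_t$. Suppose $j_t=j$ for all large $t$. Then $x_t(j)\to0$, and rule (a) gives $x_t(j+1)\to0$. Rule (a) at $j+1$ then gives $x_t(j)/x_t(j+2)\to\infty$, a contradiction. So $j_t$ changes infinitely often.

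Consider a late change from $j_t=j$ to $j_{t+1}=j'$. Both $x_t(j)$ and $x_t(j')$ are $o(1)$, since one round changes each coordinate by a bounded factor. Suppose $j'=j+2$. Then rule (b) applies at $j+1$, so $x(j)/x(j+2)$ strictly decreases from a value at most $1$. This contradicts $j_{t+1}=j+2$.

Thus every late change goes from $j$ to $j+1$, and occurs when $x_t(j+2)=1-o(1)$. All three values of $j$ occur infinitely often. ∎

**Proof of Theorem 1(ii).** Use the weak construction with $\varepsilon'\le\varepsilon/2$. By Lemma 5, (4) holds with $e_t=R(x_t)+\xi_t/\omega$, and $\|\xi_t\|_\infty=O(\eta)$ in the required rounds. This proves simulation.

On the instance of Lemma 8, the three distributions $p_{\bar x}$ at the vertices $x$ are distinct. From almost every start, $\pi_t$ comes within $O(\eta)$ of each infinitely often. So it does not converge when $\eta$ is small.

For the claim about strength, take $b$ small in Lemma 6 and then take $|\rho|$ small. ∎

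**Proof of Theorem 2.** Use the strong construction with $4nw=\varepsilon/2$ and $\varepsilon'\le\min(\varepsilon/2,1/32)$. Simulation follows as above. Let $E_i$ be block $n+i$. Then $|p_{\bar x}(E_i)-x(i)|\le4nw$. By Lemma 5, $|\pi_t(E_i)-p_{\bar x_t}(E_i)|=O(\eta)$ in the required rounds, which is at most $\varepsilon/2$ for small $\eta$. Lemma 8 gives the last claim. ∎

## Appendix C. Proof of Theorem 3

In case (i), $U(p_\kappa)\equiv c\nabla I(\kappa)$. The equilibrium condition is therefore the first-order condition for maximizing the concave function $I$ on the simplex.

**Hardness.** Chen, Deng and Teng (2009) prove that finding a Nash equilibrium of a bimatrix game with payoffs in $[0,1]$, to inverse-polynomial additive error, is PPAD-hard. Shift the payoff matrices $B_1,B_2$ into $[1,2]$ and apply the standard symmetrization $\left(\begin{smallmatrix}0&B_1\\B_2^\top&0\end{smallmatrix}\right)$, which loses a constant factor in the error. Thus, for some constant $c_0$, it is PPAD-hard to find $x$ with
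$$\max_i(Ax)_i-x^\top Ax\le n^{-c_0}$$
in a rational $n\times n$ game $A$.

Apply the weak construction with $|\rho|=n^{-c_0-2}$. The instance is rational and has polynomial size. Its probabilities are all $\Theta(1/n)$, and its strength is bounded independently of $n$. The constants below depend only on $f,k,\theta$.

Let $\kappa$ be an $\epsilon$-equilibrium with $\epsilon=\rho^4/n$, and let $x$ be its marginal. Put $b_i=\operatorname{osc}_s\log p_\kappa(i,s)$. Let $s$ maximize $\kappa(i,\cdot)$ and let $s'$ minimize it. By (8), $b_i=\log\big(p_\kappa(i,s)/p_\kappa(i,s')\big)=O(\kappa(i,s))$. By (9),
$$\epsilon\ge\kappa(i,s)\,\big[U_{i,s'}(p_\kappa)-U_{i,s}(p_\kappa)\big]=\Omega(b_i^2/n).$$
So $d(p_\kappa,p_{\bar x})=O(\rho^2)$, and (5) gives $U_{i,s}(p_\kappa)=V_i(x)+O(\rho^2)$ for all hints $(i,s)$. By (10),
$$\max_i(Ax)_i-x^\top Ax=O(\rho^2/\omega)+O(n|\rho|)=O(n^{-c_0-1}).$$
For large $n$ this solves the hard problem, and $\epsilon$ is inverse polynomial in $|\mathcal H|=kn$.

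**Membership for Hint-δ.** We have
$$\mathrm{KL}(p_\kappa\|p_h)=\sum_{h'}\kappa(h')\,\mathrm{KL}(p_{h'}\|p_h)-I(\kappa).$$
So the $\epsilon$-equilibria are exactly the symmetric $\epsilon$-Nash equilibria of the matrix with entries $\mathrm{KL}(p_{h'}\|p_h)$. Computing these entries to accuracy $\epsilon/4$ reduces the problem to finding a symmetric Nash equilibrium of a rational game, which lies in PPAD. ∎

## Appendix D. Limitation

The results concern the population loop (1)–(2), with fixed hinted policies and equal response lengths. They do not cover sampling noise, GRPO clipping and standardization, drift of the hinted policies through shared weights, or a δ-filter that removes pairs. G-Zero runs only a few DPO steps at a value of $\beta$ for which exact minimization would overshoot on long responses, so $\gamma\le1$ should be read there as an effective step size.

The negative results are worst-case constructions. We ran no experiments, and we do not claim that cycling caused the third-round collapse reported by Huang et al. Finally, $\pi^\star$ is a minimax compromise among the hinted policies, so its quality depends on theirs.
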